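# On Counting, Shattering and the VC-dimension of Read-once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A read-once formula is a Boolean formula in which no variable occurs twice. Roy and Sarma showed that the VC-dimension of monotone read-once functions of $n$ variables lies between $n$ and $O(n\log n)$, where the upper bound comes from counting. We prove that it equals
$$n\log_2 n-(0.0704\ldots)\,n-\Theta\!\left(n/\log^2 n\right),$$
where the constant is $\log_2(e(2\ln 2-1))$. The first two terms are those of the logarithm of the number of functions. Thus the counting bound can be improved by a term of order $n/\log^2 n$, and by no more. As an application, we obtain the corresponding formula for read-once formulas over $\{\wedge,\vee,\neg\}$.

## 1 Introduction

A family $\mathcal F$ of Boolean functions on $\{0,1\}^n$ *shatters* a set $S\subseteq\{0,1\}^n$ if every labelling $S\to\{0,1\}$ is the restriction of a member of $\mathcal F$. The VC-dimension $\mathsf{VC}(\mathcal F)$ is the largest size of a shattered set. It governs the number of examples needed to learn $\mathcal F$ in the PAC model [3,5]. Throughout, $\log$ has base 2.

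The simplest upper bound is $\mathsf{VC}(\mathcal F)\le\log|\mathcal F|$. For some natural families it is close to the truth. Monotone terms have VC-dimension $n$ [11], and monotone functions have VC-dimension $\binom{n}{\lfloor n/2\rfloor}$ [13].

Let $\mathcal R_n$ consist of the two constants and the functions computed by $\{\wedge,\vee\}$-formulas in which each of $x_1,\dots,x_n$ occurs at most once. Roy and Sarma [14] came to this family by writing functions of bounded alternation as read-once combinations of functions of alternation at most one. They proved $n\le \mathsf{VC}(\mathcal R_n)\le O(n\log n)$ [14, Proposition 3], using monotone terms for the lower bound and a count of formulas for the upper bound.

The closest other result we know is due to Schmitt [16]. He showed that read-once networks of threshold gates, a larger class, have VC-dimension $\Theta(n\log n)$. For $\mathcal R_n$, a routine addressing argument already gives the leading term $n\log n$ (Proposition 2). The question that remains is how much of the information in a read-once formula can be used for shattering. This is not clear in advance, because a typical formula is very deep and most of its variables rarely affect its value.

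**Our Results:** Put $\rho=2\ln 2-1$, so that $\log(e\rho)=0.0704\ldots$.

**Theorem 1.** *As $n\to\infty$,*
$$\mathsf{VC}(\mathcal R_n)=\log|\mathcal R_n|-\Theta\!\left(\frac{n}{\log^2 n}\right)=n\log n-n\log(e\rho)-\Theta\!\left(\frac{n}{\log^2 n}\right).$$

- *An upper bound below the count.* On any set of polynomially many points, $\mathcal R_n$ has at most $|\mathcal R_n|\,2^{-\Omega(n/\log^2 n)}$ distinct restrictions (Theorem 2).
- *A matching lower bound.* A probabilistic construction gives a shattered set of size $\log|\mathcal R_n|-O(n/\log^2 n)$ (Theorem 3).
- *Application to formulas with negations.* Allowing negations raises the VC-dimension by $n\pm O(n/\log^2 n)$, and the third term keeps its sign and order (Theorem 4).

We do not determine the constant in the third term. Its order has the same source in both bounds. A small sample cannot see past logarithmically many alternating gates that have leaves attached. Restricting formulas to depth $D$ loses about $1/D^2$ bits per variable.

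## 2 VC-dimension bounds from counting and from depth three

We first fix a normal form and record two easy bounds.

A *tree* on a nonempty set $V$ of variables is an unordered rooted tree whose leaves are labelled bijectively by $V$. Its internal nodes, or *gates*, have at least two children and are labelled $\wedge$ or $\vee$, with adjacent gates labelled differently. Every nonconstant member of $\mathcal R_n$ is computed by a tree.

Let $\mathcal T$ be a family of trees closed under renaming variables, and let $\mathcal T_a$ be its members on $\{x_1,\dots,x_a\}$. The *weight* of $\mathcal T$ at $z>0$ is $\sum_a|\mathcal T_a|z^a/a!$. We use the usual rules for labelled structures [7]. In particular, unordered $k$-tuples from a family of weight $A$ have weight $A^k/k!$.

Let $B(z)$ be the weight of the family consisting of the single leaf and all $\vee$-rooted trees. By duality, $B=z+e^B-1-B$. The smooth implicit-function theorem [7, Theorem VII.3], applied to this classical equation, gives
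$$B(\rho)=\ln 2,\qquad [z^a]B(z)=\Theta(\rho^{-a}a^{-3/2}).\tag{1}$$
We also use $\psi(y)=e^y-1-2y+\rho$. Since $\psi(\ln2)=\psi'(\ln 2)=0$ and $\psi''(y)=e^y$,
$$\psi(y)\ge \tfrac12(y-\ln2)^2\ \ (y\ge0),\qquad \psi(y)\le (y-\ln 2)^2\ \ (y\le\ln 2).\tag{2}$$

Put $c(T)=1$ if $T$ is a leaf. Otherwise let $c(T)$ be the least number of variables that must be fixed to force the value 1 (if the root is $\vee$) or 0 (if the root is $\wedge$). The *cost* of a leaf $v$ is the sum of $c(T')$ over the subtrees $T'$ hanging off the path from the root to $v$. By fixing that many variables we can make every such $T'$ neutral for its parent, so that the tree computes $v$. The cost of a tree is the largest cost of a leaf.

Write $\Pr_p$ for probability when the variables are independent and equal to 1 with probability $p$. The next lemma is a quantitative form of the familiar fact that lowest common ancestors identify a read-once formula (compare [1,15]).

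**Lemma 1.** *If $T\ne T'$ are trees of cost at most $K$ and $p\in[1/6,2/3]$, then $\Pr_p[T(x)\ne T'(x)]\ge 6^{-2K-2}$.*

*Proof.* Suppose a variable $v$ occurs in only one tree, say $T$. Fix at most $K$ variables so that $T$ computes $v$. Given all variables other than $v$, the trees then differ with probability at least $1/6$.

Now suppose the variable sets agree. Join two variables when their lowest common ancestor is an $\wedge$-gate. This graph determines the tree recursively: the children of an $\vee$-root are its components, and the children of an $\wedge$-root are the components of its complement. So, after possibly exchanging the trees, some $u,v$ meet at an $\wedge$-gate in $T$ and at an $\vee$-gate in $T'$.

Fix at most $2K$ variables so that $T$ computes $u\wedge v$. Given all variables other than $u,v$, the tree $T'$ computes one of $0,1,u,v,u\vee v$. The trees then differ with probability at least $1/36$. ∎

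In particular, distinct trees compute distinct functions. Summing (1) over subsets of the variables gives the following known count.

**Proposition 1.** $|\mathcal R_n|=\Theta(n!\,\rho^{-n}n^{-3/2})$. *Hence* $\log|\mathcal R_n|=n\log n-n\log(e\rho)\pm O(\log n)$.

The leading term is reached at depth three, by an argument in the spirit of [9,16].

**Proposition 2.** $\mathsf{VC}(\mathcal R_n)\ge n\log n-n\log\log n-O(n)$.

*Proof.* Let $\ell=\lfloor\log(n/\log n)\rfloor$. Use variables $y_u$ for $u\in\{0,1\}^\ell$ and $x_i$ for $i\le n-2^\ell$. For each $i$ and each $j\le\ell$, take the point at which $x_i=1$, the other $x$-variables are 0, and $y_u=u_j$ for all $u$. A labelling of these points assigns a string $\pi(i)\in\{0,1\}^\ell$ to each $i$. It is realised by $\bigvee_{u\in\operatorname{im}\pi}\big(y_u\wedge\bigvee_{\pi(i)=u}x_i\big)$. ∎

## 3 An upper bound below the count

**Theorem 2.** *There is an absolute constant $c_1>0$ such that, for all $n\ge1$ and $m\ge2$, the family $\mathcal R_n$ has at most*
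$$3\,n!\,\big(\rho+c_1/\log^2m\big)^{-n}$$
*distinct restrictions to any set of at most $m$ points.*

The proof locates many disjoint path segments that a small sample is unlikely to see through.

Call a gate *thin* if exactly one of its children is a gate. A thin gate has at least one leaf child. Every tree $T$ other than a leaf starts with a chain of $i\ge0$ thin gates, followed by a gate that is not thin. Let $T_1,\dots,T_k$ be the subtrees rooted at the gate children of this last gate. If $i\ge2$, the top two gates of the chain, with one leaf child of each, form a *lock*. The other locks of $T$ are found recursively in $T_1,\dots,T_k$.

Fix $\ell\ge2$. Define a counter $\kappa(T)\in\{0,\dots,\ell-1\}$ recursively. Start with $\max_j\kappa(T_j)$, or with 0 if $k=0$, and add 1 if $i\ge2$. If the result is $\ell$, reset it to 0 and *mark* the root of $T$. Let $\mu(T)$ be the total number of marks in $T$, with $\mu=0$ for a leaf. The following is proved in Appendix A.1.

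**Lemma 2.** *Let $0<\theta\le10^{-3}\ell^{-2}$ and $z=\rho+10^{-4}\ell^{-2}$. For every set $V$ of $k$ variables, $\sum_{T\text{ on }V}\theta^{\mu(T)}\le k!\,z^{-k}$.*

*Proof of Theorem 2.* Let $|S|\le m$. Choose $\ell=O(\log m)$ such that $\theta=m2^{-\ell}$ satisfies the hypothesis of Lemma 2.

Call a tree *live* if each of its variables is pivotal at some point of $S$, meaning that flipping it there changes the value. A variable that is never pivotal on $S$ can be replaced by 0 without changing the restriction to $S$. So every restriction comes from a constant or a live tree.

To each mark assign $\ell$ locks on a downward path. Start with the lock at the mark, and repeatedly descend to a subtree $T_j$ with maximum counter, until $\ell$ locks have been collected. Every subtree visited after the first has positive counter, so its root is unmarked. Therefore different marks receive disjoint sets of locks.

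Consider a leaf below the gate child of the lowest of these $2\ell$ gates. If it is pivotal at $x$, then in each of the $\ell$ locks the leaf of the $\wedge$-gate has value 1 and the leaf of the $\vee$-gate has value 0. Call the mark *open* if some $x\in S$ meets these conditions. In a live tree every mark is open.

Fix a tree with $|V|$ unlabelled leaves, make all the above choices in it, and label its leaves by a uniformly random bijection with $V$. This gives a uniformly random tree on $V$ of that shape. Condition on the unordered pair of variables in each lock and on all labels outside locks. The orders within the locks are then independent and uniform.

For a given $x$, at most one of the two orders of a lock meets the condition. Thus the marks are open independently, each with probability at most $m2^{-\ell}=\theta$. Summing over shapes, the number of live trees on $V$ is at most $\sum_{T\text{ on }V}\theta^{\mu(T)}$. By Lemma 2, the number of restrictions is at most
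$$2+\sum_{k=1}^n\binom nk k!\,z^{-k}\le 2+e^z\,n!\,z^{-n}\le 3\,n!\,z^{-n}.\qquad∎$$

For large $n$, a shattered set has at most $\log|\mathcal R_n|\le n^2$ points. Taking $m=n^2$ proves the upper bound in Theorem 1.

## 4 A matching lower bound

**Theorem 3.** $\mathsf{VC}(\mathcal R_n)\ge\log(n!\,\rho^{-n})-O(n/\log^2n)$.

We need two ingredients. The first is a family of trees that has small cost and nearly the full growth rate. It is constructed in Appendix A.2.

**Lemma 3.** *For every sufficiently large integer $D$ there are an integer $a$ with $D^3\le a\le2^{O(D)}$ and a family $\mathcal G$ of trees with $a$ leaves, closed under renaming, such that:*

1. *every member has cost $O(D)$;*
2. *every member has the form $x\vee(y\wedge T)$, where $x,y$ are variables;*
3. $|\mathcal G_a|\ge a!\,\rho^{-a}\,2^{-O(a/D^2)}$.

The second is a monotone read-once formula that serves as a hash function in place of parity. It is constructed in Appendix A.3.

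**Lemma 4.** *For every $0<\delta\le1/4$ there are $q\in[1/3,2/3]$ and a monotone read-once formula $\Phi$ on $t\le\delta^{-O(1)}$ inputs such that $\Pr_q[\Phi=1]=1/2$ and the following holds. Let $(X_i,X_i')$, $i\le t$, be independent pairs of bits, each bit having mean $q$, and let $\gamma_i$ be the correlation coefficient of the $i$th pair. Then for $\zeta\in\{0,1\}$,*
$$4\Pr[\Phi(X)=\Phi(X')=\zeta]\le 2^{\frac{1+\delta}{t}\sum_i\varphi(|\gamma_i|)},\qquad 
\varphi(x)=\begin{cases}\delta x,&x\le1-\delta,\\ 1,&x>1-\delta.\end{cases}$$

**Parameters:** Let $n$ be large and $D=\lfloor c_0\log n\rfloor$, for a constant $c_0$ chosen below. Take $a$ and $\mathcal G$ from Lemma 3, and let $\eta=2^{-O(D)}$ be the lower bound that Lemma 1 gives for $\mathcal G$. Put
$$\varepsilon=\frac1{32a\log n},\qquad\delta=\varepsilon\eta.$$
Take $\Phi,t,q$ from Lemma 4, and put
$$r=\lceil t/\varepsilon\rceil,\qquad k=tr,\qquad s=ak.$$
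Once $\log n\le2^D$, both $s$ and $1/\delta$ are $2^{O(D)}$, with absolute implied constants. Fix $c_0>0$ so that both are at most $n^{0.01}$.

Each $g\in\mathcal G$ satisfies $p\le\Pr_p[g=1]\le2p$. So there is a least $p_g\in[1/6,2/3]$ with $\Pr_{p_g}[g=1]=q$. Split $[1/6,2/3]$ into $n^2$ equal intervals and keep the one containing $p_g$ for the most $g\in\mathcal G_a$. Fix $p$ in that interval. The members of $\mathcal G$ with $p_g$ in the interval are called *gadgets*. Each satisfies
$$|\Pr\nolimits_p[g=1]-q|\le a/n^2\le1/n.\tag{3}$$

Let $a!\,\Gamma$ be the number of gadgets on a given set of $a$ variables. By (1), $\Gamma\le\rho^{-a}$. Since $a=\Omega(\log^3n)$, the factor $n^2$ just lost is absorbed in the estimate
$$\log\Gamma\ge a\log(1/\rho)-O(a/\log^2n).\tag{4}$$

**Shattering one block:** Let $P$ be a *pool* of $\nu$ variables, where $n^{0.9}\le\nu\le n$. A *configuration* on $P$ is an array $g=(g_{ij})_{i\le t,\,j\le r}$ of gadgets on pairwise disjoint subsets of $P$. With $k$ additional *selector* variables $y_{ij}$, it defines the read-once formula
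$$f_g=\Phi\Big(\bigvee_{j}(y_{1j}\wedge g_{1j}),\ \dots,\ \bigvee_j(y_{tj}\wedge g_{tj})\Big).$$
A *selection* $\sigma\in[r]^t$ sets $y_{ij}=1$ exactly when $j=\sigma_i$. Put
$$M=\nu^a\Gamma,\qquad b=b(\nu)=\lfloor k\log(M/n)\rfloor.$$
Note that $b/k\le2a\log n$, so $b\le n^{0.02}$.

**Lemma 5.** *There are selections $\sigma^1,\dots,\sigma^b$, the same for all pools of size $\nu$, with the following property. Let $x^1,\dots,x^b\in\{0,1\}^P$ be independent $p$-biased points. With probability at least $1-\exp(-n^{0.8})$, the formulas $f_g$ realise all $2^b$ labellings of $(\sigma^1,x^1),\dots,(\sigma^b,x^b)$.*

*Proof.* For configurations $g,g'$, let $u$ be the number of positions at which $g_{ij}=g'_{ij}$. Let $v$ be the number of variables used by both configurations outside these $u$ positions. We say that $g,g'$ *overlap* if $u+v\ge1$. Put
$$\pi_\sigma(g,g')=\max_{\zeta\in\{0,1\}}\Pr\nolimits_p[f_g(\sigma,x)=f_{g'}(\sigma,x)=\zeta].$$

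**Step 1: one point.** We claim that for overlapping $g,g'$ and uniformly random $\sigma$,
$$4\,\mathbb E_\sigma\,\pi_\sigma(g,g')\le2^{(u+16\varepsilon(u+v))/k}.\tag{5}$$

First correct each gadget to have mean exactly $q$, by taking its $\vee$ or $\wedge$ with an independent auxiliary bit belonging to that gadget. By (3), for any $\sigma$ this changes the pair of outputs with probability at most $2t/n$. After the correction both outputs are unbiased, so the two choices of $\zeta$ give the same probability.

The corrected gadgets $g_{ij},g'_{ij}$ have correlation 1 if they are equal, and correlation 0 if they share no variable. Otherwise their correlation $\gamma$ satisfies
$$|\gamma|\le1-\eta.\tag{6}$$
Indeed, $\gamma\ge0$ because increasing functions of independent bits are nonnegatively correlated (Harris's inequality). Also, by Lemma 1,
$$1-\gamma=\frac{\Pr[\text{the two bits differ}]}{2q(1-q)}\ge2(\eta-2/n)\ge\eta.$$

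Now compare with an ideal experiment in which each row $i\le t$ uses its own independent copy of $x$ and of the auxiliary bits. Given $\sigma$, the two experiments have the same distribution unless $g_{i\sigma_i}$ and $g'_{i'\sigma_{i'}}$ share a variable for some $i\ne i'$. A variable occupies at most one position in each configuration, so this happens with probability at most $v/r^2$.

In the ideal experiment with random $\sigma$, the $t$ pairs of inputs to $\Phi$ are independent. The correlation $\gamma_i$ of the $i$th pair is the average of the correlations in row $i$. Suppose the two gadgets are equal at $u_i$ positions of this row, and share a variable at $o_i\ge u_i$ positions. Then
$$\sum_io_i\le u+v,\qquad|\gamma_i|\le o_i/r,\qquad1-|\gamma_i|\ge\eta(1-u_i/r).$$

If $|\gamma_i|>1-\delta$, then $u_i/r>1-\varepsilon$, so $1\le(1+2\varepsilon)u_i/r$. Otherwise $\varphi(|\gamma_i|)\le\delta o_i/r$. In both cases $\varphi(|\gamma_i|)\le(u_i+2\varepsilon o_i)/r$. Lemma 4 now gives
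$$4\,\mathbb E_\sigma\pi_\sigma(g,g')\le2^{(u+4\varepsilon(u+v))/k}+4\big(v/r^2+2t/n\big).$$
Both $1/r^2$ and $2t/n$ are at most $\varepsilon/k$, so the last term is at most $8\varepsilon(u+v)/k$. Since $2^A+y\le2^{A+3y/2}$ for $A,y\ge0$, this proves (5).

**Step 2: all pairs.** There are $\nu(\nu-1)\cdots(\nu-s+1)\,\Gamma^k$ configurations. This number lies between $M^k/2$ and $M^k$.

Given $g$, the number of $g'$ with parameters $u,v$ is at most
$$k^u\,\Gamma^{k-u}\,s^{2v}\,\nu^{a(k-u)-v}=k^uM^{k-u}(s^2/\nu)^v.$$
To see this, choose the $u$ common positions and list the variables of the other positions in order. There are at most $s^{2v}$ ways to choose and place the $v$ shared variables, and at most $\nu$ choices for each other entry. Passing from ordered lists to gadgets multiplies the count by $\Gamma$ per position.

Since $2^{b/k}\le M/n$ and $16\varepsilon b/k\le1$, inequality (5) gives
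$$(\mathbb E_\sigma\pi_\sigma(g,g'))^b\le4^{-b}(M/n)^u2^{u+v}.$$
Put $E=M^k2^{-b}$. For independent uniform selections, summing over ordered pairs,
$$\mathbb E\sum_{g,g'\text{ overlap}}\ \prod_{j=1}^b\pi_{\sigma^j}(g,g')\le E^2\sum_{u+v\ge1}\Big(\frac{2k}n\Big)^u\Big(\frac{2s^2}\nu\Big)^v\le\frac{5s^2}{\nu}E^2.$$
Fix selections for which the sum on the left is at most this bound.

**Step 3: all labellings.** Fix a labelling, and call a configuration a *solution* if it realises that labelling. Define:

- $Z$, the number of solutions;
- $Y$, the number of ordered overlapping pairs of solutions, including equal pairs;
- $X$, the largest number of pairwise non-overlapping solutions.

By (3), $\mathbb EZ\ge\frac12M^k(\frac12-\frac tn)^b\ge E/4$. By Step 2, $\mathbb EY\le5s^2E^2/\nu$. Turán's theorem, applied to the overlap graph of the solutions, gives $Z^2\le XY$. By Cauchy–Schwarz,
$$\mathbb EX\ge(\mathbb EZ)^2/\mathbb EY\ge\nu/(80s^2).$$

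We finish with Bollobás's disjoint-copies argument [4]. Changing the $b$ values of a single variable of $P$ changes $X$ by at most 1. A function of $\nu$ independent arguments with this property satisfies $\Pr[X\le\mathbb EX-y]\le\exp(-2y^2/\nu)$ [10]. Hence
$$\Pr[X=0]\le\exp\big(-\nu/(3200s^4)\big)\le\exp(-n^{0.86}/3200).$$
A union bound over the $2^b$ labellings completes the proof. ∎

**Combining the blocks:** Different blocks must use disjoint variables, so the pool available to a block depends on the labels of the earlier blocks. We handle this by making every pool work for almost every block.

*Proof of Theorem 3.* Put $J=\lceil n^{0.9}/s\rceil$, $\Lambda=Js$ and $L=\lceil n^{0.3}\rceil$. Let $I$ be the largest integer with
$$(I+1)\Lambda(1+2/a)\le n-\sqrt n.$$
Then $I\le n^{0.1}$, and $n_1:=I\Lambda=n-O(n/a)=n-O(n/\log^3n)$.

The set to be shattered has $I$ phases. Phase $i$ consists of $J$ blocks of $b(i\Lambda)$ points each. There are three kinds of variables.

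- There are $(I+1)\Lambda$ *main* variables. Their values on all the points are independent and $p$-biased.
- Each block $\beta$ has its own $k$ selectors and an indicator $d_\beta$. On the points of $\beta$, the selectors follow the selections of Lemma 5, and $d_\beta=1$. On all other points these $k+1$ variables are 0.
- There are *spare* variables $w_{h,j}$ for $h\le IL$ and $j\le n^{0.02}$. The variable $w_{h,j}$ equals 1 exactly on the $j$th point of each block.

There are at most $2I\Lambda/a$ variables of the second kind and at most $\sqrt n$ of the third. So at most $n$ variables are used in all.

A pool of $i\Lambda$ main variables is *bad* for a block of phase $i$ if the configurations on that pool fail to shatter the block. For a fixed pool, these events are independent over the blocks. By Lemma 5, the probability that some pool is bad for at least $L$ blocks of its phase is at most
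$$I\,2^n\,J^L\exp(-Ln^{0.8})<1.$$
Fix values of the main variables for which no such pool exists.

Given a labelling of all the points, process the phases in the order $I,I-1,\dots,1$. Each phase will consume at most $\Lambda$ main variables, so at least $i\Lambda$ are unused throughout phase $i$.

While phase $i$ has at least $L$ untreated blocks, choose a pool of $i\Lambda$ unused variables. It is not bad for at least one of these blocks. Treat that block with a formula $f_g$ that realises its labels, consuming $s$ variables. This formula vanishes on all other blocks, because $\Phi(0,\dots,0)=0$.

At the end, fewer than $IL$ blocks are untreated. Give each such block $\beta$ its own index $h$, and treat it with
$$d_\beta\wedge\bigvee_{j:\ \text{point }j\text{ of }\beta\text{ has label }1}w_{h,j},$$
omitting the formula if all its labels are 0. The disjunction of all the chosen formulas is read-once and realises the labelling.

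The number of points is
$$J\sum_{i=1}^Ib(i\Lambda)\ \ge\ \Lambda\sum_{i=1}^I\log(i\Lambda)+\frac{n_1}a(\log\Gamma-\log n-1).$$
The first term is at least $\log(n_1!)$. By (4), the second is at least $n_1\log(1/\rho)-O(n/\log^2n)$. Replacing $n_1$ by $n$ changes these expressions by $O((n-n_1)\log n)=O(n/\log^2n)$. ∎

This completes the proof of Theorem 1. The theorem also holds if every variable is required to occur exactly once. Apply Theorem 3 to $n-1$ variables, set $x_n=0$ on all points, and add as one more disjunct the conjunction of $x_n$ and all unused variables.

## 5 Application to read-once formulas with negations

Let $\mathcal R_n^{\pm}$ be defined like $\mathcal R_n$, but over $\{\wedge,\vee,\neg\}$. By De Morgan's laws, its nonconstant members are computed by trees whose leaves are literals of distinct variables.

**Theorem 4.** $\mathsf{VC}(\mathcal R_n^\pm)=n\log n+(1-\log(e\rho))\,n-\Theta(n/\log^2n)$.

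*Proof.* The family $\mathcal R_n^\pm$ is the union of $2^n$ copies of $\mathcal R_n$, obtained by negating coordinates. So the upper bound follows from Theorem 2.

For the lower bound, allow arbitrary signs in the trees of Lemma 3, except on the two top leaves $x,y$. This multiplies $|\mathcal G_a|$ by $2^{a-2}$, so (4) holds with $2/\rho$ in place of $1/\rho$. The inequalities $p\le\Pr_p[g=1]\le2p$ and $b/k\le2a\log n$ still hold. Monotonicity of the gadgets was used in only two other places.

The first is Lemma 1. If the two trees have the same literals, its proof is unchanged. Otherwise one tree contains a literal that the other does not. Fix at most $K$ variables so that the first tree computes this literal. Given all the other variables, the second tree computes a constant or the opposite literal. The trees then differ with probability at least $1/6$, so Lemma 1 still holds.

The second is the lower bound on $\gamma$ in (6). Two gadgets are both 1 when their top leaves $x$ are 1, and both 0 when their top leaves $x,y$ are 0. These events have probability at least $1/36$ and $1/81$ respectively. So after correction, the probabilities $P_{11}$ and $P_{00}$ of the two kinds of agreement are at least $1/100$. If $q\le1/2$, then
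$$1+\gamma=\frac{P_{11}+q(1-2q)}{q(1-q)}\ge\frac1{25}\ge\eta.$$
The case $q\ge1/2$ is symmetric, using $P_{00}$. Thus (6) holds, and Section 4 gives a shattered set of size $\log(n!\,(2/\rho)^n)-O(n/\log^2n)$. ∎

## A Appendix

### A.1 Proof of Lemma 2

Put $\lambda=e^z-1$ and $\tau=1/(100\ell^2)$. Then $z-\rho=\tau/100$, $\lambda\le1/2$ and $\lambda^2\ge1/5$.

Each thin gate contributes the factor $\lambda$, for its nonempty set of leaf children. Fix the label of the root, and let the subtrees $T_j$ range over a family of weight $A$, or over its dual as the labels require. The resulting trees have weight
$$F(A)=\frac{e^{z+A}-1-z-A-\lambda A}{1-\lambda}.$$
Here the numerator counts the gate that is not thin, and $1/(1-\lambda)$ counts the chain above it. The function $F$ is increasing for $A\ge0$. Trees with a lock at the root account for a fraction $\lambda^2$ of this weight.

Let $W_j^h$ be the weight of the $\vee$-rooted trees of height at most $h$ and counter at most $j$, each counted with the extra factor $\theta^{\mu(T)}$. Put $W_{-1}^h=0$. The root has no lock, an unmarked lock, or a marked lock. Therefore, for $0\le j<\ell$,
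$$W_j^{h+1}\le(1-\lambda^2)F(W_j^h)+\lambda^2F(W_{j-1}^h)+\theta F(W_{\ell-1}^h).$$

For $-1\le j<\ell$, put $\alpha_j=\ln2-z-(\ell-1-j)\tau$, which is positive. By (2),
$$F(\alpha_j)-\alpha_j=\frac{z-\rho+\psi(z+\alpha_j)}{1-\lambda}\le2\Big(\frac\tau{100}+\ell^2\tau^2\Big)=\frac\tau{25}.$$
In particular $F(\alpha_{\ell-1})\le1$.

We have $W_j^0=0$. If $W_j^h\le\alpha_j$ for all $j$, then
$$W_j^{h+1}\le\alpha_j-\lambda^2\tau+\tau/25+\theta\le\alpha_j,$$
because $\theta\le\tau/10$. So $W^h_{\ell-1}\le\alpha_{\ell-1}$ for every $h$.

The total weight of all trees, with the factors $\theta^{\mu(T)}$, is thus at most $z+2\alpha_{\ell-1}=2\ln2-z\le1$. Keeping only the trees with $k$ leaves proves the lemma. ∎

### A.2 Proof of Lemma 3

All weights are taken at $z=\rho+D^{-2}$. We follow the height recursion just beyond its singularity, in the manner of [6].

**Height.** Let $\mathcal B_j$ consist of the single leaf and the $\vee$-rooted trees of height at most $j$, and let $B_j$ be its weight. Then $B_0=z$ and
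$$B_{j+1}=z+e^{B_j}-1-B_j=B_j+D^{-2}+\psi(B_j).$$
Let $h$ be the first index with $B_h\ge0.7$. For large $D$ we have $B_h\le z+e^{0.7}-1.7\le0.71$.

At most $2D+1$ terms lie within $1/D$ of $\ln2$. By (2), at most $2(2D/2^i+1)$ terms have distance from $\ln 2$ in $(2^i/D,\,2^{i+1}/D]$. Summing over $0\le i\le\log D$ gives $h=O(D)$.

**Certificates.** Let $C_j$ be the weight of $\mathcal B_j$ with the extra factor $1.1^{c(T)}$. We show by induction that $C_j\le1$ for $j\le h$.

If $T$ is a leaf or its root has a leaf child, then $c(T)=1$. These trees contribute at most $1.1\cdot0.71$, and for $j\le1$ there are no others.

In any other tree, the children $T_1,\dots,T_k$ of the root are all $\wedge$-rooted. Let $d(T_i)$ be the sum of $c$ over the children of $T_i$. Then $c(T)\le\min_id(T_i)$, so
$$1.1^{c(T)}\le\frac1k\sum_i1.1^{d(T_i)}.$$
The possible $T_i$ have weight $B_{j-1}-z\le0.32$. With the factor $1.1^{d(T_i)}$, they have weight $e^{C_{j-2}}-1-C_{j-2}\le e-2$. Hence
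$$C_j\le0.781+(e-2)\sum_{k\ge2}\frac{0.32^{k-1}}{k!}<1.$$

**Cost.** Let $N_j$ be the weight of $\mathcal B_j$ with the extra factor $\sum_v1.1^{\operatorname{cost}(v)}$, where $v$ ranges over the leaves. Choose the child of the root that contains $v$, and then a nonempty set of other children. This gives
$$N_j=z+N_{j-1}(e^{C_{j-1}}-1)\le1+2N_{j-1}.$$
Since $N_0=z$, we get $N_h\le2^{h+1}$.

Put $K=8(h+D)=O(D)$. The members of $\mathcal B_h$ that have cost above $K$, or more than $1.1^K$ leaves, have total weight at most $2^{h+1}1.1^{-K}=o(1)$.

**Size.** Put $a_0=D^2(\ln D)/12$. We have $(z/\rho)^a\le e^{3a/D^2}$. Using (1) and splitting the sum at $a=D$, the members of $\mathcal B_h$ with at most $a_0$ leaves have weight at most
$$e^{3/D}\ln2+D^{1/4}\cdot O(D^{-1/2})=\ln2+o(1).$$

Let $\mathcal P$ consist of the members of $\mathcal B_h$ that have cost at most $K$ and whose number of leaves lies in $(a_0,1.1^K]$. For large $D$, its weight is $A\ge0.7-\ln2-o(1)\ge1/200$.

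**The family.** Consider all trees
$$x\vee\Big(y\wedge\bigvee_{j=1}^D(u_j\wedge T_j)\Big),\qquad T_j\in\mathcal P,$$
where $x,y,u_1,\dots,u_D$ are variables. Since $c(T_j)\le K+1$, they have cost $K+D+O(1)$. Their total weight is $z^2(zA)^D/D!\ge2^{-O(D\log D)}$. Their sizes lie between $Da_0$ and $2^{O(D)}$.

Some single size $a$ therefore carries weight at least $2^{-O(D\log D)}$. Let $\mathcal G$ consist of the trees of that size. Since $a\ge Da_0$, we have $a\ge D^3$ and $D\log D=O(a/D^2)$. Finally,
$$|\mathcal G_a|/a!\ge z^{-a}\,2^{-O(D\log D)}\ge\rho^{-a}\,2^{-O(a/D^2)}.\qquad∎$$

### A.3 Proof of Lemma 4

We feed copies of Valiant's amplifier [17] into the dual of the tribes function [2].

**Transitive functions.** Let $F$ be a nonconstant function of $d$ bits that is invariant under a transitive group of permutations of the bits. In the biased Fourier basis [12, Chapter 8], put $\omega(S)=\widehat F(S)^2/\operatorname{Var}F$ for $S\ne\emptyset$. These numbers sum to 1. For $x\in[0,1]$, put
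$$s_F(x)=\sum_S\omega(S)x^{|S|}\le x.$$

If the input pairs are independent with correlations $\gamma_i$, the two outputs have correlation $\sum_S\omega(S)\prod_{i\in S}\gamma_i$. By the AM–GM inequality, its absolute value is at most
$$\sum_S\frac{\omega(S)}{|S|}\sum_{i\in S}|\gamma_i|^{|S|}=\frac1d\sum_{i=1}^ds_F(|\gamma_i|).\tag{7}$$
The equality holds because, by transitivity, the sets containing $i$ carry a fraction $j/d$ of the $\omega$-mass of the sets of size $j$. Averaging of this kind is also used in [8].

**The amplifier.** Let $\Psi=(x_1\vee x_2)\wedge(x_3\vee x_4)$. It maps input bias $y$ to output bias $v(y)=y^2(2-y)^2$. The function $v$ is increasing on $[0,1]$, with $v(1/3)<1/3$ and $v(2/3)>2/3$. So $v^{-1}$ maps $[1/3,2/3]$ into itself.

Since $\Psi$ is not affine, compactness gives an absolute $\beta>0$ such that the sets with $|S|\ge2$ have $\omega$-mass at least $\beta$ for every bias in this interval. Hence $s_\Psi(x)\le(1-\beta)x+\beta x^2$. For $x<1$ this implies
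$$\frac{s_\Psi(x)}{1-s_\Psi(x)}\le\frac{x}{1-x}\cdot\frac{1-\beta+\beta x}{1+\beta x}\le\frac1{1+\beta}\cdot\frac x{1-x}.$$

Choose $h=O(\log(1/\delta))$ with $(1+\beta)^{-h}\le\delta^2$. Let $\Psi_h$ be the $h$-fold composition of $\Psi$ on $4^h$ distinct inputs. It is transitive. Since $s_F(x)$ is the output correlation when all input correlations equal $x$, the functions $s_\Psi$ compose level by level. Provided the bias at every level lies in $[1/3,2/3]$, we get $s_{\Psi_h}(x)\le\delta^2x/(1-x)$ for $x<1$. In particular $s_{\Psi_h}\le\varphi$.

**The top two levels.** Put $w=\lceil\log(1/\delta)\rceil\ge2$ and $t_0=2^w$. Let $\Phi$ be the conjunction of $t_0$ disjunctions, each of $w$ copies of $\Psi_h$, all on disjoint inputs. It has $t=t_0w4^h\le\delta^{-O(1)}$ inputs.

Put $Q=2^{-1/t_0}$, and define $q'$ by $1-(1-q')^w=Q$. Since $1/(2t_0)\le1-Q\le1/t_0$, we have $q'\in[1/2,2/3]$. Set $q=v^{-h}(q')$. Then the bias at every level of $\Psi_h$ lies in $[1/3,2/3]$, each of the $t_0$ disjunctions has mean $Q$, and $\Phi$ has mean $1/2$.

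Let $y_j$ be the correlation between the two values of the $j$th disjunction. Applying (7) to $\Psi_h$ and then to the disjunctions gives
$$\frac1{t_0}\sum_j|y_j|\le\frac1t\sum_i\varphi(|\gamma_i|).$$
By independence,
$$4\Pr[\Phi(X)=\Phi(X')=1]=\prod_j\big(1+(Q^{-1}-1)y_j\big)\le\exp\Big((2^{1/t_0}-1)\sum_j|y_j|\Big).$$
Since $t_0(2^{1/t_0}-1)\le(1+\delta)\ln2$, this proves the bound for $\zeta=1$. Both outputs are unbiased, so the probability for $\zeta=0$ is the same. ∎
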